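# THE FEASIBLE BFGS INTERIOR POINT ALGORITHM CAN FAIL ON A STRICTLY CONVEX PROBLEM WITH A STRONGLY CONVEX BARRIER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand, Gilbert, and Jan-Jégou proved the convergence of a BFGS primal-dual interior point algorithm for convex problems whose Lagrangian is strongly convex, and asked whether convexity would suffice. We show that it does not. Given a barrier parameter, an Armijo constant less than 1/2, and a backtracking factor at most 1/2, we construct a $C^\infty$ problem with four variables, a strictly convex objective, and one concave constraint, together with a starting point from which the iterates stay away from the solution of the barrier problem. The barrier function is strongly convex, every update is well defined, and every step satisfies the strong Wolfe conditions for the merit function. Powell's convergence theorem for unconstrained convex minimization therefore does not extend to this algorithm.

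**Key words.** BFGS update, convex programming, counterexample, global convergence, interior point algorithm, Wolfe conditions

**AMS subject classifications.** 90C25, 90C51, 90C53

## 1. Introduction

This paper is concerned with the convex problem

$$\begin{cases}\min f(x),\\ c(x)\ge 0,\end{cases}\tag{1.1}$$

in which $f$ and $-c$ are smooth convex functions on $\mathbb R^n$. A single constraint is enough for our purpose. The Lagrangian and the barrier function with parameter $\mu>0$ are

$$\ell(x,\lambda)=f(x)-\lambda c(x)\qquad\text{and}\qquad\varphi_\mu(x)=f(x)-\mu\log c(x).$$

When second derivatives are not available, one can apply the BFGS method directly to $\varphi_\mu$. One can also approximate only $\nabla^2_{xx}\ell$, and compute the ill-conditioned remainder of $\nabla^2\varphi_\mu$ from first derivatives. Algorithm $A_\mu$ of Armand, Gilbert, and Jan-Jégou [1] takes the second approach. For $C^{1,1}$ data and a strictly feasible problem, it converges r-linearly from any strictly feasible point, provided the objective is strongly convex or one constraint is strongly concave [1, Theorem 3.4]. The infeasible variant in [2] also assumes strong convexity.

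The first approach needs no such hypothesis. Powell [12] proved that BFGS with Wolfe steps minimizes any $C^2$ convex function with bounded level sets, and complexity bounds in this setting have recently been obtained [6]. For strongly convex functions, backtracking is sufficient [3]. Whether the theory of Algorithm $A_\mu$ extends to convex problems is left open in [1, sections 1 and 6]. The obstacle described there is that the update or the direction may become undefined. This obstacle disappears when $f$ is strictly convex. If $\varphi_\mu$ is moreover strongly convex, one would expect the algorithm to converge.

We show that it need not, even with $C^\infty$ data and nearly exact line-searches. Thus "strongly" cannot be replaced by "strictly" in the convergence theorems of [1], and strong convexity of the barrier function cannot stand in for that of the Lagrangian. On our example, BFGS applied to $\varphi_\mu$ converges, while the algorithm that exploits the structure of $\varphi_\mu$ does not.

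The earlier failures of BFGS known to us involve functions that are nonconvex [4, 5, 11] or nonsmooth [15]. The interior point example of Wächter and Biegler [14] is nonconvex and relies on infeasibility. The difficulty of updating a convex term with a singular Hessian also arises in partitioned BFGS [13], where Griewank [7] handles it by damping the update. Closest in spirit to our result is the recent example of Liu, Wang, Wen, Yuan, and Zhang [10], in which the DFP method fails on a strongly convex $C^2$ function. As in their example, our iterates travel an infinite distance near a level set while the total decrease remains finite. Prescribing the iterates first and interpolating afterwards is also an established technique [4, 10, 11], and it is used with $C^\infty$ convex data in [9]. What is specific here is the role of the multipliers: the direction and the update involve gradients of the Lagrangian at different multipliers, so that they can be controlled independently.

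Section 2 states the algorithm and the theorem. Section 3 builds a model sequence for a simple pair $(f,c)$. Section 4 shows that arbitrarily small changes in the data make this sequence consistent with positive definite BFGS matrices. Section 5 interpolates these data and checks the line-search. Consequences and limits of the example are discussed in section 6.

## 2. The algorithm and the main result

We write $z=(x,\lambda)$ and $\mathcal Z=\{z: c(x)>0,\ \lambda>0\}$. The merit function of [1] is

$$\psi_\mu(z)=\varphi_\mu(x)+\lambda c(x)-\mu\log(\lambda c(x)),$$

with the value $+\infty$ outside $\mathcal Z$. Among the backtracking rules allowed in [1], we take the usual one, with a fixed factor $\tau$.

ALGORITHM $A_\mu$ (one iteration, from $z\in\mathcal Z$ and a positive definite matrix $M$).

1. Compute $d=(d^x,d^\lambda)$ from
$$Md^x=-\nabla f(x)+(\lambda+d^\lambda)\nabla c(x),\qquad c(x)(\lambda+d^\lambda)+\lambda\nabla c(x)^\top d^x=\mu.\tag{2.1}$$
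2. Set $z_+=z+\alpha d$, where $\alpha$ is the first of $1,\tau,\tau^2,\dots$ such that
$$\psi_\mu(z+\alpha d)\le\psi_\mu(z)+\omega\alpha\nabla\psi_\mu(z)^\top d.\tag{2.2}$$
3. With $\delta=x_+-x$ and $\gamma=\nabla_x\ell(x_+,\lambda_+)-\nabla_x\ell(x,\lambda_+)$, set
$$M_+=M-\frac{M\delta\delta^\top M}{\delta^\top M\delta}+\frac{\gamma\gamma^\top}{\gamma^\top\delta}.\tag{2.3}$$

THEOREM 2.1. *Let $\mu>0$, $\omega\in\,]0,\frac12[$, $\omega'\in\,]0,1[$, and $\tau\in\,]0,\frac12]$. There exist $f,c\in C^\infty(\mathbb R^4)$ with bounded Hessians, and $z_1\in\mathcal Z$, with the following properties.*

(i) *The function $f$ is strictly convex, $c$ is concave, and the feasible set is compact. For every $\mu'>0$, $\varphi_{\mu'}$ is strongly convex on $\{c>0\}$.*

(ii) *Problem (1.1) has a unique primal-dual solution $(\hat x,\hat\lambda)$. At this solution, $\nabla c(\hat x)\neq0$, $\hat\lambda>0$, and $\nabla^2_{xx}\ell$ is positive definite.*

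(iii) *Started from $z_1$ and $M_1=I$, Algorithm $A_\mu$ generates an infinite sequence such that, for all $k$, $\gamma_k^\top\delta_k>0$ and*
$$|\nabla\psi_\mu(z_{k+1})^\top d_k|\le\omega'\,|\nabla\psi_\mu(z_k)^\top d_k|.\tag{2.4}$$

(iv) *For all $k$, $f(x_k)\ge f(\hat x)+1$ and $\varphi_\mu(x_k)\ge\min\varphi_\mu+1$. Moreover, $\inf_k\|\nabla_x\ell(z_k)\|>0$.*

The algorithm and these properties are invariant under linear changes of variables. It therefore suffices to prove the theorem with some positive definite $M_1$.

The run is organized in cycles. In each cycle, a nearly singular matrix produces very long directions, almost tangent to a level set, along which the line-search makes little progress. These steps also build up a large fictitious curvature across the level set. The cycle ends with a unit step along a line on which the Lagrangian is almost affine. The fictitious curvature makes this step short, and its update creates the near singularity used later.

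We shall recognize BFGS updates by the following standard fact. Two symmetric matrices are said to *agree on* a subspace if their quadratic forms coincide there.

LEMMA 2.2. *Let $M$ and $M_+$ be positive definite, $\delta\ne0$, and $\gamma=M_+\delta$. Then (2.3) holds if and only if $M_+^{-1}$ and $M^{-1}$ agree on $\delta^\perp$.*

*Proof.* Formula (2.3) is equivalent to $M_+^{-1}=PM^{-1}P^\top+\delta\delta^\top/\gamma^\top\delta$, where $P=I-\delta\gamma^\top/\gamma^\top\delta$. The right-hand side agrees with $M^{-1}$ on $\delta^\perp$ and maps $\gamma$ to $\delta$. Since $\gamma\notin\delta^\perp$, these two properties determine a symmetric matrix. ∎

## 3. The model sequence

We write points as $x=(u,w)\in\mathbb R\times\mathbb R^3$ and displacements as $\delta=(\delta^u,\delta^w)$, and we set $\nu=(1,0)$. Fix $\Theta\in C^\infty(\mathbb R)$ such that $\Theta(u)=u$ on $[-1,0]$, $\Theta''>0$ elsewhere, $\frac12\le\Theta'\le2$, and $\Theta''$ is bounded. Define

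$$F(x)=\Theta(u)+\tfrac12\|w\|^2.$$

The set $\{-1<u<0\}$ is called the *slab*. Near the iterates, $f$ and $c$ will be small perturbations of $F$ and $3-F$.

Let $\theta>0$ be a small parameter. Positive constants $C$, and the constants in $O(\cdot)$, depend only on $\Theta$, $\mu$, and $\tau$.

We construct points $x_k$, multipliers $\bar\lambda_k$, step-sizes $\alpha_k$, and auxiliary positive definite matrices $W_k$. Initially $u_1=-\frac14$, $F(x_1)=2$, $\bar\lambda_1=\mu$, and $W_1=I$. We use the notation

$$\delta_k=x_{k+1}-x_k,\qquad g_k=\nabla F(x_k),\qquad y_k=g_{k+1}-g_k,\qquad\bar c_k=3-F(x_k).$$

There are two kinds of steps. In a *tangential step*, $\alpha_k$ is a positive integer power of $\tau$ and, with $A_k=\alpha_k(\mu+\bar c_k)/\bar\lambda_k$,

$$g_k^\top\delta_k=-A_k,\qquad|y_k^\top\delta_k-A_k|\le\theta A_k,\qquad\bar\lambda_{k+1}=\bar\lambda_k-\alpha_k(1+\bar\lambda_k),\tag{3.1}$$

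$$W_{k+1}=P_kW_kP_k^\top+\frac{\delta_k\delta_k^\top}{(1+\bar\lambda_{k+1})y_k^\top\delta_k},\qquad P_k=I-\frac{\delta_ky_k^\top}{y_k^\top\delta_k}.\tag{3.2}$$

For the pair $(F,3-F)$, such a step solves (2.1) with $\lambda+d^\lambda=-1$ and $Md^x=0$.

A particular tangential step is the *exact step along* a unit vector $e\in\mathbb R^3$. Both of its ends lie in the slab, and

$$\delta_k^w=\sqrt{A_k}\,e,\qquad\delta_k^u=-A_k-w_k^\top\delta_k^w.$$

It satisfies $y_k=(0,\delta_k^w)$, $y_k^\top\delta_k=A_k$, and $\bar c_{k+1}=\bar c_k+A_k/2$.

A *vertical step* also has both ends in the slab. It requires $W_kg_k=\sigma\nu$ for some $\sigma>0$, and is given by $\alpha_k=1$, $W_{k+1}=W_k$, and

$$\delta_k=-L_k\nu,\qquad L_k=\frac{\sigma(\mu+\bar c_k)}{\bar c_k+\sigma\bar\lambda_k},\qquad\bar\lambda_{k+1}=\frac{\mu-\bar\lambda_kL_k}{\bar c_k}.\tag{3.3}$$

Then $y_k=0$ and $L_k=\sigma(1+\bar\lambda_{k+1})$, so that

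$$(1+\bar\lambda_{k+1})W_kg_k=-\delta_k.\tag{3.4}$$

The *cost* of a step is $\alpha_k$ if it is tangential and $L_k$ if it is vertical. For small $\theta$, as long as the total cost is at most $\theta$ and $-1<u_k\le\frac23$, the values $F(x_k)$ decrease strictly and

$$|\bar c_k-1|+|\bar\lambda_k-\mu|=O(\theta),\qquad1\le\|w_k\|\le3.\tag{3.5}$$

In addition, tangential steps satisfy

$$\sqrt{\alpha_k}/C\le\|\delta_k\|\le C\sqrt{\alpha_k},\qquad y_k^\top\delta_k\ge\|y_k\|\,\|\delta_k\|/C.\tag{3.6}$$

These facts follow by induction. For (3.6), use (3.1), the inequalities $\|\delta_k^w\|^2\le y_k^\top\delta_k$ and $\|y_k\|\le C\|\delta_k\|$, and the identity $\Theta'(u_k)\delta_k^u=-A_k-w_k^\top\delta_k^w$. Taylor's formula then shows that each step decreases $F$ by an amount of the order of its cost. The estimate on $\bar\lambda_k$ comes from (3.1) and (3.3), and that on $w_k$ from $F(x_k)=2+O(\theta)$.

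PROPOSITION 3.1. *For small $\theta$, there is an infinite sequence of steps, divided into consecutive cycles $\{m_j,\dots,K_j\}$, $j\ge1$, in which step $K_j$ is vertical and the others are tangential, with the following properties.*

(a) *The total cost is at most $\theta$, $-1<u_k\le\frac23$, and $\liminf u_k\ge0$.*

(b) *The vectors $w_k$ are distinct, except that $w_{K_j+1}=w_{K_j}$.*

(c) *If step $k$ is tangential and $k'$ is the next tangential step, then $y_k^\top\delta_{k'}=0$.*

(d) *The first three tangential steps of a cycle are exact steps along an orthonormal basis, and so are the last three.*

(e) *The vectors defined in cycle $j$ by $a_{m_j}=\nu$ and $a_{k+1}=P_ka_k$ satisfy $a_{K_j}=0$.*

(f) *Every vertical step satisfies $0<L_k\le\theta(\mu-\bar\lambda_k\bar c_k)^2$.*

*Proof.* We construct cycle $j$, starting at index $m=m_j$ from a point of the slab, with a cost at most $2^{-j}\theta$.

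*Step 1: the opening.* Take three exact steps along an orthonormal basis. If $j>1$, choose the first basis vector orthogonal to $\delta_{m-2}^w$. With small step-sizes, the cost and the displacement are as small as we wish, and the new vectors $w_k$ differ from the previous ones.

We can also ensure that $\bar\lambda_{m+3}\bar c_{m+3}\ne\mu$. If $\bar\lambda_k\bar c_k\ne\mu$, this persists after a small step. If $\bar\lambda_k\bar c_k=\mu$, an exact step gives

$$\bar\lambda_{k+1}\bar c_{k+1}-\mu=\tfrac12\alpha_k(\mu+\bar c_k)-\alpha_k(1+\bar\lambda_k)\bar c_{k+1}<0.$$

*Step 2: an auxiliary vector.* We choose successively a small $\varepsilon>0$, an integer $N$ much larger than $\varepsilon^{-2}$, and a small power $\alpha$ of $\tau$. In the rest of this proof, $o(1)$ refers to $\alpha\to0$ with $\varepsilon$ and $N$ fixed.

From index $m+3$ on, we carry a vector $b_k$ such that

$$b_k^\top\delta_k=0,\qquad b_{k+1}=b_k+s_ky_k\tag{3.7}$$

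for some scalars $s_k$. Then $P_k^\top b_{k+1}=b_k$, and hence

$$b_{k+1}^\top a_{k+1}=b_k^\top a_k,\qquad b_{k+1}^\top W_{k+1}b_{k+1}\le b_k^\top W_kb_k+s_k^2\,y_k^\top\delta_k.\tag{3.8}$$

We represent it as $b_k=\beta g_k+(0,\xi)$. Initially $\beta=0$, and $\xi$ is a vector of norm $\varepsilon$ orthogonal to $w_{m+3}$ and $\delta_{m+2}^w$. Since $a_{m+3}=\nu$, we will have $b_k^\top a_k=0$ throughout.

Write $s_k=\beta+t_k$, so that

$$b_{k+1}=\beta g_{k+1}+(0,\xi)+t_ky_k.$$

Most steps have $t_k=0$ and leave $(\beta,\xi)$ unchanged. Our aim is to raise $\beta$ to $1$ while maintaining

$$\varepsilon/2\le\|\xi\|\le2\varepsilon,\qquad|\xi^\top w_k|\le C/N,\qquad|\xi^\top\delta_{k-1}^w|\le(C/N)\|\delta_{k-1}\|.\tag{3.9}$$

*Step 3: the available steps.* Assume (3.9) and $0\le\beta\le1$, and take $\alpha_k=\alpha$. We need

$$g_k^\top\delta_k=-A_k,\qquad\xi^\top\delta_k^w=\beta A_k,\qquad y_{k-1}^\top\delta_k=0.\tag{3.10}$$

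Let $\Pi$ be the plane orthogonal to $g_k$ and $(0,\xi)$. By (3.1) and (3.9), the unit vector along $\delta_{k-1}$ is at distance $O(1/(N\varepsilon))+o(1)$ from a unit vector $v\in\Pi$. (For $k=m+3$, it lies in $\Pi$.) By (3.6), $y_{k-1}^\top v\ge\|y_{k-1}\|/C$. The solutions of (3.10) therefore form a line $\delta^0+\mathbb Re$, where $\|\delta^0\|=O(\alpha/\varepsilon)$ and $e$ is a unit vector of $\Pi$ orthogonal to $y_{k-1}$. From $g_k^\top e=0$ we get $\|e^w\|\ge\frac14$.

On this line, $y_k^\top\delta_k$ is $O(\alpha^2/\varepsilon^2)$ at $\delta^0$ and is everywhere at least $\|\delta_k^w\|^2$. Each of the two half-lines from $\delta^0$ thus contains an interval of displacements satisfying (3.1). On either one, we can choose $\delta_k$ so that $w_{k+1}$ is new. By (3.6), $\delta_k/\|\delta_k\|=\pm e+o(1)$, and the sign is ours to choose.

Let $\tilde w$ be the projection of $w_k$ on $\xi^\perp$. By (3.5) and (3.9), $\frac12\le\|\tilde w\|\le3$. The vector $(-\|\tilde w\|^2/\Theta'(u_k),\tilde w)$ lies in $\Pi$. It is a combination of $v$ and $e$ with bounded coefficients, because $y_{k-1}^\top e=0$ and $y_{k-1}^\top v\ge\|y_{k-1}\|/C$. Hence $\max(|v^u|,|e^u|)\ge2\kappa$ for a constant $\kappa>0$. For large $N$, this constant does not depend on the one in (3.9).

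Call a step *steep* if $|\delta_k^u|\ge\kappa\|\delta_k\|$. We have shown that at least one of any two consecutive steps is steep. With the appropriate choice of sign, a steep step moves $u$ in a prescribed direction by at least $\sqrt\alpha/C$, and any other step moves it the wrong way by at most $o(\sqrt\alpha)$.

*Step 4: the round trips.* We make $N$ round trips, each consisting of an ascent and a descent. We take $t_k=0$ except at the last step of each ascent and each descent.

An ascent ends with the first steep step having both ends in $\{u\ge\frac12\}$. Since $\Theta''$ is bounded away from zero on $[\frac12,\frac23]$, this step has $|y_k^u|\ge\|\delta_k\|/C$. Take $t_k=\Theta'(u_{k+1})/(Ny_k^u)$. The effect is

$$\beta\leftarrow\beta+\frac1N,\qquad\xi\leftarrow\xi+t_k\delta_k^w-\frac{w_{k+1}}N,\qquad\text{with }|t_k|\,\|\delta_k\|=O(1/N).\tag{3.11}$$

A descent ends with the first steep step having both ends in $\{u\le-1/(4j)\}$. This step lies in the slab, so that $y_k=(0,\delta_k^w)$ and $w_{k+1}^\top\delta_k^w=-\delta_k^u+O(\alpha)$. Take $t_k=-\xi^\top w_{k+1}/w_{k+1}^\top\delta_k^w$. This leaves $\beta$ unchanged and replaces $\xi$ by $\xi+t_k\delta_k^w$, which is orthogonal to $w_{k+1}$.

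We now verify (3.9) inductively. Each round trip has $O(\alpha^{-1/2})$ steps and thus costs $o(1)$. It starts with $\xi^\top w_k=0$. While $\xi$ is fixed, a step changes $\xi^\top w_k$ by $\beta A_k$, by (3.10). This product is therefore $o(1)$ during the ascent and $O(1/N)$ after (3.11). Consequently, $|t_k|\,\|\delta_k\|=O(1/N)$ at the end of the descent as well. The last two bounds in (3.9) follow.

At either modification of $\xi$, we have $t_k\xi^\top\delta_k^w=t_k\beta A_k=o(1)$. At (3.11), we also have $\xi^\top w_{k+1}=o(1)$. Each modification thus changes $\|\xi\|^2$ by $O(N^{-2})+o(1)$. The total change is $O(1/N)+o(1)$, which gives the first bound in (3.9).

Let $l$ be the index reached after the last round trip. Then $\beta=1$ and

$$b_l=(1,w_l+\xi),\qquad u_l=-\frac1{4j}+o(1),\qquad\sum_{k=m+3}^{l-1}s_k^2\,y_k^\top\delta_k=O(1/N)+o(1).\tag{3.12}$$

*Step 5: the closing.* Set $K=l+3$. We take three exact steps, with $\alpha_l=\alpha_{l+1}=\alpha'$ very small and with $\alpha_{l+2}$ a power of $\tau$ such that

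$$5\varepsilon^2\le\alpha_{l+2}(\mu+\bar c_l)/\bar\lambda_l\le5\varepsilon^2/\tau.$$

The number $S=A_l+A_{l+1}+A_{l+2}$ does not depend on the directions of these steps. It increases strictly with $\alpha'$ and satisfies $4\varepsilon^2<S=O(\varepsilon^2)$.

Changing $t_{l-1}$ adds a multiple of $\delta_{l-1}^w$ to $\xi$. We use this freedom to obtain $\|\xi\|^2=S$. The added vector is $O(\varepsilon)$, so the sum in (3.12) becomes $O(\varepsilon^2)$.

The component of $\xi$ orthogonal to $\delta_{l-1}^w$ has not changed, and its norm exceeds $\varepsilon/4>\sqrt{A_l}$. There is thus a unit vector $e_l\perp\delta_{l-1}^w$ with $\xi^\top e_l=\sqrt{A_l}$. Since $\|\xi\|^2=S$, it can be completed to an orthonormal basis such that

$$\xi=\sqrt{A_l}\,e_l+\sqrt{A_{l+1}}\,e_{l+1}+\sqrt{A_{l+2}}\,e_{l+2}.$$

Take the three steps along this basis. The vectors $w_{l+1}$ and $w_{l+2}$ are new for small $\alpha'$. Since $\|w_K-w_l\|^2=S$, the vector $w_K$ is new for all but finitely many $\alpha'$.

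We now have $g_K=(1,w_l+\xi)=b_l$ and

$$g_K^\top\delta_i=-A_i+(w_K-w_i)^\top\delta_i^w=0\qquad(l\le i<K).$$

Thus (3.7) holds for these steps with $s_i=0$, and (3.8) gives

$$g_K^\top a_K=0,\qquad\sigma:=g_K^\top W_Kg_K\le(\|W_{m+3}\|+C)\,\varepsilon^2.\tag{3.13}$$

The three steps are conjugate: $y_i^\top\delta_{i'}=0$ for $i\ne i'$. As in the classical proof of quadratic termination, (3.2) gives $W_Ky_i\in\mathbb R\delta_i$ and $y_i^\top a_K=0$ for $l\le i<K$. These $y_i$ span $\nu^\perp$, so both $W_Kg_K$ and $a_K$ are multiples of $\nu$. Since $g_K^\top\nu=1$, (3.13) yields $W_Kg_K=\sigma\nu$ and $a_K=0$.

End the cycle with the vertical step, whose length is $O(\sigma)$. As $\varepsilon\to0$, the cost incurred after the opening tends to zero, and $\bar\lambda_K\bar c_K\to\bar\lambda_{m+3}\bar c_{m+3}\ne\mu$. This gives (f) and the required bound on the cost. For small $\varepsilon$, the closing steps and the vertical step lie in $\{-1/(2j)<u<0\}$. The next cycle can then be kept in $\{u>-1/(2j)\}$, which completes the proof of (a). ∎

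## 4. The BFGS matrices

The tangential steps ask for $M_k\delta_k=0$, which no positive definite matrix satisfies. We approach this equation by adding large rank-one terms to $W_k$. The condition in Lemma 2.2 is linear in the inverse matrices, and it is preserved by adding $p_kp_k^\top$ whenever

$$p_{k+1}-p_k\in\mathbb R\delta_k\quad\text{for all }k.\tag{4.1}$$

Set $\bar r_j=(1+\bar\lambda_{K_j+1})g_{K_j}$.

PROPOSITION 4.1. *There are neighborhoods of the vectors $\bar r_j$ with the following property. To any numbers $R_j\ge1$ $(j\ge0)$ and vectors $r_j$ $(j\ge1)$ in these neighborhoods, one can associate positive definite matrices $M_k$ such that:*

(a) *for $k$ in cycle $j$, $M_k$ depends only on $(R_{j-1},R_j,r_j)$, and does so continuously;*

(b) *$M_{k+1}^{-1}$ and $M_k^{-1}$ agree on $\delta_k^\perp$ for all $k$;*

(c) *$M_{K_j}\delta_{K_j}=-r_j$;*

(d) *as $(R_{j-1},R_j,r_j)\to(\infty,\infty,\bar r_j)$, one has, for the tangential steps $k$ of cycle $j$,*
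$$M_k\delta_k\to0,\qquad M_{k+1}\delta_k\to(1+\bar\lambda_{k+1})y_k,$$
*and also $M_{m_j}\nu\to0$ and $\|M_{m_j}\nu\|^2/\nu^\top M_{m_j}\nu\to0$.*

*Proof.* The kernel of $P_k$ is $\mathbb R\delta_k$. By Proposition 3.1(d) and (e), there is a first index $h_j$ in cycle $j$ such that $a_{h_j}\in\mathbb R\delta_{h_j}$. It satisfies $m_j+3\le h_j<K_j$ and $a_{h_j}\ne0$. Put $h_0=1$.

For each $j\ge0$, we define a sequence $p^j$ satisfying (4.1). Set $p_k^j=0$ for $k\ge h_{j+1}$. For $k=h_{j+1}-1,\dots,h_j$, set

$$p_k^j=\begin{cases}p_{k+1}^j+R_j^{\,h_{j+1}-k}\,\delta_k&\text{if step $k$ is tangential},\\[1mm] p_{k+1}^j-\dfrac{r_j^\top p_{k+1}^j}{r_j^\top\nu}\,\nu&\text{if }k=K_j.\end{cases}$$

As $R_j\to\infty$ and $r_j\to\bar r_j$, we have $R_j^{\,k-h_{j+1}}p_k^j\to\delta_k$ at the tangential indices in this range. At $K=K_j$,

$$R_j^{\,K+1-h_{j+1}}p_K^j\to v_j:=\delta_{K+1}-(g_K^\top\delta_{K+1})\nu\ne0.$$

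For $j\ge1$, it remains to define $p^j$ before $h=h_j$. Write $m=m_j$. Since $a_h$ is a nonzero multiple of $\delta_h$, there is a constant multiple $T$ of $R_j^{\,h_{j+1}-h}$ such that $p_h^j/T\to a_h$. The vectors $\nu,\delta_m,\delta_{m+1},\delta_{m+2}$ form a basis, so we can write

$$p_h^j/T-a_h=\zeta\nu+\sum_{i=m}^{m+2}\zeta_i\delta_i,$$

with coefficients tending to zero. Set $p_k^j=0$ for $k<m$, and

$$p_k^j=T\Big(a_k+\zeta\nu+\sum_{i=m}^{\min(k-1,\,m+2)}\zeta_i\delta_i\Big)\qquad(m\le k\le h).$$

The two definitions coincide at $k=h$, and $p_k^j/T\to a_k$. Property (4.1) holds everywhere. In particular, it holds at $k=m-1$ when $j>1$, since $p_m^j$ and $\delta_{m-1}$ are both multiples of $\nu$.

Next, let $e\in\mathbb R^4$ solve

$$(W_K+\nu e^\top+e\nu^\top)r_j=-\delta_K,\qquad K=K_j.\tag{4.2}$$

This linear system is nonsingular when $\nu^\top r_j\ne0$. By (3.4), $e\to0$ as $r_j\to\bar r_j$. For $k$ in cycle $j$, define

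$$E_k=(\nu-a_k)e^\top+e(\nu-a_k)^\top,\qquad M_k^{-1}=W_k+E_k+p_k^{j-1}(p_k^{j-1})^\top+p_k^j(p_k^j)^\top.$$

We choose the neighborhood of $\bar r_j$ so that $\nu^\top r_j>0$ and all the matrices $W_k+E_k$ of the cycle are positive definite.

Property (a) holds because $p_k^{j-1}$ does not depend on $r_{j-1}$ for $k\ge m_j$. For (b), note that the sequences $p^i$ with $i\ne j-1,j$ vanish in cycle $j$, so we may check each term separately. The rank-one terms are covered by (4.1), and $W_k$ by its definition. For $E_k$, use $a_{k+1}-a_k\in\mathbb R\delta_k$ within a cycle, and the fact that $E_K$ and $E_{K+1}=0$ agree on $\nu^\perp$. Property (c) follows from (4.2), since $a_K=0$, $p_K^{j-1}=0$, and $r_j^\top p_K^j=0$.

To prove (d), let $U_k$ be the matrix with columns

$$(a_k,\delta_k)\ \text{ if }m_j\le k<h_j,\qquad\delta_k\ \text{ if }h_j\le k<K_j,\qquad v_j\ \text{ if }k=K_j.$$

These columns are the limiting directions of the rank-one terms, whose sizes tend to infinity. They are linearly independent by the definition of $h_j$. The Sherman–Morrison–Woodbury formula gives

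$$M_k\to\bar M_k=W_k^{-1}-W_k^{-1}U_k(U_k^\top W_k^{-1}U_k)^{-1}U_k^\top W_k^{-1}.$$

For a tangential step, $\bar M_k\delta_k=0$. Moreover $U_{k+1}^\top y_k=0$, by $y_k^\top P_k=0$ and Proposition 3.1(c), together with $y_{K-1}^\top\nu=0$ when $k=K-1$. Since $\delta_k=(1+\bar\lambda_{k+1})W_{k+1}y_k$, we obtain $\bar M_{k+1}\delta_k=(1+\bar\lambda_{k+1})y_k$.

Finally, $M_m^{-1}=X+T'^2\nu\nu^\top$, where $X=W_m+p_m^{j-1}(p_m^{j-1})^\top$ and $|T'|\to\infty$. Hence

$$\|M_m\nu\|\le\frac{\|M_m\nu\|^2}{\nu^\top M_m\nu}=\frac{\|X^{-1}\nu\|^2}{\nu^\top X^{-1}\nu\,(1+T'^2\nu^\top X^{-1}\nu)}.$$

The matrix $X^{-1}$ tends to a positive semidefinite matrix with kernel $\mathbb R\delta_m$, which does not contain $\nu$. The right-hand side therefore tends to zero. ∎

We now look for data $D_k=(f_k',c_k',c_k,\lambda_k)$, which will become $\nabla f(x_k)$, $\nabla c(x_k)$, $c(x_k)$, and the multiplier. Their model values are $\bar D_k=(g_k,-g_k,\bar c_k,\bar\lambda_k)$. With $\tilde\lambda_k=\lambda_k+(\lambda_{k+1}-\lambda_k)/\alpha_k$, the equations to be satisfied are

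$$M_k\delta_k/\alpha_k=-f_k'+\tilde\lambda_kc_k',\tag{4.3}$$

$$c_k\tilde\lambda_k+\lambda_k(c_k')^\top\delta_k/\alpha_k=\mu,\tag{4.4}$$

$$M_{k+1}\delta_k=\gamma_k:=f_{k+1}'-f_k'-\lambda_{k+1}(c_{k+1}'-c_k').\tag{4.5}$$

The first two state that $(z_{k+1}-z_k)/\alpha_k$ solves (2.1).

PROPOSITION 4.2. *For any positive numbers $\eta_k$, there are data with $\|D_k-\bar D_k\|\le\eta_k$ and positive definite matrices $M_k$ satisfying (4.3)–(4.5) and (2.3) for all $k$. In addition, at each vertical step $K$,*

$$c_{K+1}'=c_K',\qquad c_{K+1}=c_K+(c_K')^\top\delta_K,\qquad\|\gamma_K\|^2\le\eta_K\,\gamma_K^\top\delta_K.\tag{4.6}$$

*Proof.* We use the matrices of Proposition 4.1. By Lemma 2.2, (2.3) then follows from (4.5). The equations are solved backwards.

At a tangential step, suppose that $D_{k+1}$, $M_k\delta_k$, and $M_{k+1}\delta_k$ are given near their model values $\bar D_{k+1}$, $0$, and $(1+\bar\lambda_{k+1})y_k$. Set $\lambda_k=\bar\lambda_k$. Then $\tilde\lambda_k$ is near $-1$, so it differs from $\lambda_{k+1}$ and from $0$. Equations (4.3) and (4.5) therefore determine $f_k'$ and $c_k'$, and (4.4) determines $c_k$.

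At a vertical step $K=K_j$, suppose that $D_{K+1}$ and $M_{K+1}\delta_K$ are given near $\bar D_{K+1}$ and $0$. Define $c_K'$ and $c_K$ by the equalities in (4.6), and $f_K'$ by (4.5). Here $\tilde\lambda_K=\lambda_{K+1}$ and $(c_K')^\top\delta_K$ is near $L_K>0$, so (4.4) determines $\lambda_K$. Finally, set

$$r_j=f_K'-\lambda_{K+1}c_K'.$$

Then (4.3) holds by Proposition 4.1(c).

Both backward maps are continuous. By (3.1) and (3.3), they send the model values to $\bar D_k$ and to $(\bar D_K,\bar r_j)$, respectively.

We now reduce the tolerances, in increasing order of $k$. At a tangential step, reduce $\eta_{k+1}$ so that arguments within $\eta_{k+1}$ of their model values give $\|D_k-\bar D_k\|\le\eta_k$. On reaching $K=K_j$, the tolerances of cycle $j$ are fixed. By Proposition 4.1(d), there are a closed ball $\mathcal U_j$ around $\bar r_j$ and a number $R_j^*\ge1$ such that the following hold whenever $r_j\in\mathcal U_j$ and $R_{j-1},R_j\ge R_j^*$.

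- At each tangential step of the cycle, $M_k\delta_k$ and $M_{k+1}\delta_k$ are within $\eta_{k+1}$ of their model values.
- If $j>1$ and $m=m_j$, the vector $\gamma=M_m\delta_{m-1}$ satisfies $\|\gamma\|\le\eta_m$ and $\|\gamma\|^2\le\eta_{m-1}\gamma^\top\delta_{m-1}$.

Reduce $\eta_{K+1}$ so that the vertical map gives $\|D_K-\bar D_K\|\le\eta_K$ and $r_j\in\mathcal U_j$, and go on to the next cycle. Then fix $R_0=R_1^*$ and $R_j=\max(R_j^*,R_{j+1}^*)$.

For any $J$, start from $D_{K_J}=\bar D_{K_J}$ and $r_J=\bar r_J$, and apply the backward maps. This solves all the equations with $k<K_J$, with each $D_k$ and each $r_j$ in a compact set independent of $J$. A diagonal subsequence converges as $J\to\infty$. The $R_j$ are fixed, so by Proposition 4.1(a) the matrices converge to the positive definite matrices associated with the limiting $r_j$. All the required relations pass to the limit. ∎

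## 5. The functions and the line-search

It remains to interpolate the data by convex functions. This needs some care, since $F$ has no curvature along $\nu$ in the slab.

Divide the points $x_k$ into *sites*, numbered $i=1,2,\dots$. The two ends of a vertical step form one site, and every other point is a site by itself. Let $F_\infty=\lim F(x_k)=2+O(\theta)$ and

$$\Sigma=\{(0,w):\tfrac12\|w\|^2=F_\infty\}.$$

LEMMA 5.1. *There are numbers $\eta_i'>0$ with the following property. For each $i$, let $q_i$ be a convex polynomial of degree at most two whose coefficients are bounded by $\eta_i'$. Then there is $\pi\in C^\infty(\mathbb R^4)$ such that $\pi+\theta F$ is convex, $|\pi|$, $\|\nabla\pi\|$, and $\|\nabla^2\pi\|$ are at most $\theta$, and $\pi$ has the same value and gradient as $q_i$ at the points of site $i$. If $\nu^\top\nabla^2q_i\,\nu>0$ for all $i$, then $\nabla^2(F+\pi)$ is positive definite outside $\Sigma$.*

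*Proof.* The sites have distinct $w$-components $w^i$. Let $B_\infty=\{w:\frac12\|w\|^2\le F_\infty\}$, and call a site *outer* if $w^i\notin B_\infty$. Since $F(x_k)>F_\infty$, any other site is a single point with $u>0$.

Because $\liminf u_k\ge0$, the $w^i$ can accumulate only in $B_\infty$. Around each outer $w^i$, we can therefore choose a closed ball $B_i$ such that the balls $B_i'$ of twice the radius are disjoint from one another and from $B_\infty$. The set $Z=B_\infty\cup\bigcup_iB_i$ is compact.

Choose three $C^\infty$ functions:

- $\rho\ge0$ on $\mathbb R^3$, with zero set $Z$ and constant outside a compact set;
- $\chi\ge0$ on $\mathbb R$, equal to $1$ near $[-2,1]$ and supported in $[-3,2]$;
- $\Phi$ on $\mathbb R$, vanishing on $[F_\infty,\infty[$ and with $\Phi''>0$ elsewhere.

For small $\varepsilon_0>0$, set

$$\pi_0(x)=\varepsilon_0\,\chi(u)\big(\rho(w)^2\exp(u)+\Phi(F(x))\big),\qquad Q=\theta\nabla^2F+\nabla^2\pi_0.$$

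The value and gradient of $\pi_0$ vanish at every $x_k$, and its $C^2$ norm can be made at most $\theta/2$.

For $-2\le u\le1$, the second derivative of $\rho^2\exp(u)$ in a direction $v$ is

$$\exp(u)\Big(\rho^2(v^u)^2+4\rho v^u\nabla\rho^\top v^w+(v^w)^\top\nabla^2(\rho^2)v^w\Big)\ge\tfrac12\exp(u)\rho^2(v^u)^2-C_\rho\|v^w\|^2,$$

where $C_\rho$ depends only on $\rho$. In this region $\Phi'(F)$ is bounded, and $\|v^w\|^2\le v^\top\nabla^2F\,v$. Thus, for small $\varepsilon_0$,

$$v^\top Qv\ge\frac\theta2v^\top\nabla^2F\,v+\frac{\varepsilon_0}2\exp(u)\rho^2(v^u)^2+\varepsilon_0\Phi''(F)(\nabla F^\top v)^2.$$

For $u\in[-3,-2]\cup[1,2]$, $\nabla^2F$ is uniformly positive definite, so $Q\succeq\frac\theta2\nabla^2F$ there too. Hence $Q\succeq0$ everywhere, and $Q$ can be singular only where $-1\le u\le0$, $w\in Z$, and $F\ge F_\infty$. These points belong to

$$\Sigma'=\Sigma\cup\bigcup_i\big([-1,0]\times B_i\big).$$

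For an outer site, let $\chi_i(x)=\chi(u)\rho_i(w)$, where $\rho_i\ge0$ is smooth, equal to $1$ near $B_i$, and supported in $B_i'$. For any other site, let $\chi_i\ge0$ be smooth, equal to $1$ near the site, and supported in a ball of $\{u>0\}$ containing no other $x_k$. Such a ball exists because $F(x_k)$ decreases strictly. In both cases, $\chi_i$ vanishes near the other sites.

The support of $\nabla\chi_i$ is compact and disjoint from $\Sigma'$, so $Q$ is uniformly positive definite on it. Outside this support, $\nabla^2(\chi_iq_i)=\chi_i\nabla^2q_i\succeq0$. For small enough $\eta_i'$, we therefore have

$$\nabla^2(\chi_iq_i)\succeq-2^{-i-1}Q\ \text{ everywhere},\qquad\|\chi_iq_i\|_{C^{i+2}}\le2^{-i-1}\theta.$$

The function $\pi=\pi_0+\sum_i\chi_iq_i$ is then smooth, has the required values and bounds, and satisfies $\nabla^2(\pi+\theta F)\succeq Q/2$. In particular, $\nabla^2(F+\pi)$ is positive definite outside $\Sigma'$. On $[-1,0]\times B_i$, it is at least $(1-\theta)\nabla^2F+\nabla^2q_i$, which proves the last claim. ∎

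Take the data of Proposition 4.2. If $x_k$ is the first point of site $i$, define

$$q_i^c(x)=\bar c_k-c_k-(c_k'+g_k)^\top(x-x_k),$$

$$q_i^f(x)=(f_k'-g_k)^\top(x-x_k)+\begin{cases}\eta_k(u-u_k)^2&\text{if the site is a single point},\\[1mm]\dfrac{(\gamma_k^\top(x-x_k))^2}{2\gamma_k^\top\delta_k}&\text{if step $k$ is vertical}.\end{cases}$$

By (4.6), these polynomials satisfy the bounds of Lemma 5.1 when the $\eta_k$ are small. Also $\nu^\top\nabla^2q_i^f\nu>0$, since at a vertical step $\gamma_k^\top\delta_k=\delta_k^\top M_{k+1}\delta_k>0$. Let $\pi_f$ and $\pi_c$ be the resulting functions.

Let $\Gamma$ be a smooth convex function that vanishes on $[-1,\infty[$ and has $\Gamma''=1$ on $]-\infty,-2]$. Our problem is given by

$$f=F+\pi_f,\qquad c=3-F-\Gamma(u)-\pi_c.\tag{5.1}$$

It satisfies $\nabla f(x_k)=f_k'$, $\nabla c(x_k)=c_k'$, and $c(x_k)=c_k$ for all $k$. At the second end of a vertical step, this follows from (4.5) and (4.6). Moreover,

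$$f-(1-\theta)F\quad\text{and}\quad-c-(1-\theta)F\quad\text{are convex}.\tag{5.2}$$

Set $z_k=(x_k,\lambda_k)$ and $\Delta_k=z_{k+1}-z_k$.

LEMMA 5.2. *If $\theta$, and then the $\eta_k$, are small enough, the line-search from $z_k$ along $d_k=\Delta_k/\alpha_k$ returns $\alpha_k$, and (2.4) holds. Inequality (2.2) is strict at $\alpha_k$.*

*Proof.* In this proof, $o(1)$ denotes a quantity that tends to zero with $\theta$, uniformly in $k$. The values and gradients at $x_k$ and $x_{k+1}$ can be brought arbitrarily close to their model values by reducing $\eta_{k-1}$, $\eta_k$, and $\eta_{k+1}$. Each $\eta_k$ is thus subject to finitely many restrictions.

Write $\psi_\mu=f+\Psi(c,\lambda)$, where $\Psi(c,\lambda)=\lambda c-2\mu\log c-\mu\log\lambda$. By (3.5), at the iterates,

$$\partial_c\Psi=\lambda-2\mu/c=-\mu+o(1),\qquad\partial_\lambda\Psi=c-\mu/\lambda=o(1).$$

Consider first a tangential step, and let $A=A_k$. By (3.1), (3.6), and Taylor's formula, $\delta_k^\top\nabla^2F(x_k)\delta_k=(1+o(1))A$. For $h=f$ and for $h=-c$, it follows that

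$$\nabla h(x_k)^\top\delta_k=-(1+o(1))A,\qquad h(x_{k+1})-h(x_k)=-(\tfrac12+o(1))A,\qquad\nabla h(x_{k+1})^\top\delta_k=o(1)A.$$

Since $\lambda_{k+1}-\lambda_k$ is negative and $O(A)$, we obtain, with $G=(1+\mu)A$,

$$\begin{aligned}\nabla\psi_\mu(z_k)^\top\Delta_k&=-(1+o(1))G,\\ \psi_\mu(z_{k+1})-\psi_\mu(z_k)&=-(\tfrac12+o(1))G,\\ \nabla\psi_\mu(z_{k+1})^\top\Delta_k&=o(1)G.\end{aligned}\tag{5.3}$$

As $\omega<\frac12$, the step-size $\alpha_k$ satisfies (2.2) strictly, as well as (2.4).

The earlier trial points are $z_k+t\Delta_k$ with $t\ge1/\tau\ge2$. For $h=f$ and $h=-c$, convexity and (5.2) give

$$h(x_k+t\delta_k)-h(x_k)\ge\frac t2\big(h(x_k+2\delta_k)-h(x_k)\big)\ge\frac t2\Big(2\nabla h(x_k)^\top\delta_k+(1-\theta)(2+o(1))A\Big)=o(1)\,tA.$$

A trial point outside $\mathcal Z$ is rejected. At one inside $\mathcal Z$, let $c^t$ and $\lambda^t$ be the constraint value and the multiplier. Since $\Psi$ is convex in each variable separately,

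$$\Psi(c^t,\lambda^t)-\Psi(c_k,\lambda_k)\ge\Big(c_k-\frac\mu{\lambda_k}\Big)(\lambda^t-\lambda_k)+\Big(\frac{2\mu}{c_k}-\lambda^t\Big)(c_k-c^t).$$

The first term is $o(1)\,tA$. In the second, the first factor is positive and bounded, because $0<\lambda^t\le\lambda_k$, and $c_k-c^t\ge o(1)\,tA$. Thus $\psi_\mu(z_k+t\Delta_k)-\psi_\mu(z_k)\ge o(1)\,tA$, uniformly in $t$. In view of the first line of (5.3), the trial point is rejected.

Consider now a vertical step, for which $\alpha_k=1$ is the first trial. Let $b=\mu-\bar\lambda_k\bar c_k$. Then $b=O(\theta)$ and $0<L_k\le\theta b^2$. For the model values, (3.3) gives

$$\bar\lambda_{k+1}-\bar\lambda_k=b/\bar c_k+O(L_k),\qquad\bar\lambda_{k+1}\bar c_{k+1}=\mu+O(L_k).$$

The displacement in $x$ contributes $O(L_k)$ to the two slopes and to the change in $\varphi_\mu$. The derivative $\partial_\lambda\Psi$ is $-b/\bar\lambda_k$ before the step and $O(L_k)$ after it. The function $s-\mu\log s$ decreases by $(1+o(1))b^2/(2\mu)$ as $s$ goes from $\mu-b$ to $\mu+O(L_k)$. Hence (5.3) holds with $G=b^2/\mu$, and the unit step satisfies both conditions. ∎

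*Proof of Theorem* 2.1. Take the functions (5.1). By Proposition 4.2 and Lemma 5.2, Algorithm $A_\mu$ started from $(z_1,M_1)$ generates $(z_k,M_k)$, and (iii) holds.

By (5.2), $c$ is concave. By Lemma 5.1, $\nabla^2f$ is positive definite outside the sphere $\Sigma$, which a line meets at most twice. Hence $f$ is strictly convex. Both Hessians are bounded, and the feasible set is compact because $F+\Gamma$ is coercive. On $\{c>0\}$,

$$\nabla^2\varphi_{\mu'}\succeq\nabla^2f+\frac{\mu'}{(\max c)^2}\nabla c\,\nabla c^\top.$$

The right-hand side is positive definite outside $\Sigma$. It is so on $\Sigma$ too, since there the kernel of $\nabla^2f$ lies in $\mathbb R\nu$ and $\nabla c^\top\nu=-1+O(\theta)$. By continuity, it is uniformly positive definite on the feasible set. This proves (i).

The origin is strictly feasible, with $f(0)\le\theta$ and $c(0)\ge3-\theta$. Since $\nabla f^\top\nu\ge\frac12-\theta>0$ everywhere, the optimality conditions at the unique solution $\hat x$ force $\hat\lambda>0$ and $\nabla c(\hat x)\ne0$. The multiplier is therefore unique. As $f>1$ on $\Sigma$, we have $\hat x\notin\Sigma$, and (ii) follows.

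Finally, $f(x_k)$ and $\varphi_\mu(x_k)$ are $2+O(\theta)$, whereas $f(0)$ and $\varphi_\mu(0)$ are at most $\theta$. The vector $\nabla_x\ell(z_k)$ is as close as we wish to $(1+\bar\lambda_k)g_k$, whose norm exceeds $1$. This proves (iv). ∎

## 6. Discussion

*The overall algorithm.* Algorithm A of [1] decreases $\mu$ only after $\|\nabla_x\ell\|$ has fallen below a tolerance. On our example, if the first barrier parameter is $\mu$ and the first tolerance is less than $\inf_k\|\nabla_x\ell(z_k)\|$, the first outer iteration never ends. Thus Theorems 3.4, 4.4, 5.1, and 5.3 of [1] all become false when strong convexity is replaced by properties (i) and (ii) of Theorem 2.1.

*The line-search.* Adding a curvature test does not remove the failure. Consider any search that starts from $\alpha=1$, multiplies $\alpha$ by $\tau$ while (2.2) fails, and stops at the first step satisfying the weak or strong Wolfe conditions with constants $\omega<\omega'$. By (2.4), it produces the same iterates. For $\tau=\frac12$, this includes the usual bisection search.

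*The fictive constraint.* It is suggested in [1, section 6] that strong convexity can be restored by adding a constraint $\|x\|^2\le\varrho$ with $\varrho$ large. Convergence is then guaranteed, but it is not uniform in $\varrho$.

COROLLARY 6.1. *In the example of Theorem 2.1, add the constraint $\varrho-\|x\|^2\ge0$, with initial multiplier $\mu/(\varrho-\|x_1\|^2)$, and keep the other initial data and parameters. Let $0<\epsilon<\inf_k\|\nabla_x\ell(z_k)\|$. The number of iterations that Algorithm $A_\mu$ of [1] needs to bring the norm of the gradient of the Lagrangian below $\epsilon$ tends to infinity with $\varrho$.*

*Proof.* Dividing the new constraint by $\varrho$ and multiplying its multiplier by $\varrho$ does not affect the algorithm. At $1/\varrho=0$, this constraint is the constant $1$, its multiplier stays equal to $\mu$, and the run is that of Theorem 2.1.

Directions and updates depend continuously on $1/\varrho$ and on the current state. Accepted trial steps remain accepted under small perturbations, since (2.2) is strict. Rejected ones remain rejected, since the merit function, extended by $+\infty$, is lower semicontinuous. Any fixed number of iterations therefore converges to the unperturbed ones as $\varrho\to\infty$. ∎

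*Limits of the example.* The functions depend on $\mu$ and on the line-search constants, and the failure is established for one starting pair, in exact arithmetic. We do not know whether it can occur on an open set of starting pairs, or with fewer than four variables. The curvature of the constraint is essential to our proof, since (4.3) and (4.5) are solved by perturbing both $\nabla f$ and $\nabla c$. Convergence with affine constraints and a strongly convex barrier function is not settled here, nor is the case of real analytic data.
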